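# PHASE RETRIEVAL AT EVERY GRID OFFSET IN MODULATION-INVARIANT SPACES: THE CRITICAL RATE FOR CONTINUOUS NONVANISHING GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Intensity samples at four times the rate of innovation are known to determine almost every signal in a suitable modulation-invariant space. This paper asks how far the factor four can be lowered if the same masks have to recover every signal at every offset of a regular sampling grid. Throughout, the generator decays and its modulates form a Riesz basis. For continuous generators that vanish only on a null set, the critical factor is two in every dimension. If the grid spacing is an irrational multiple of the modulation step, a single mask suffices above this rate, and it even determines every partially coherent field. Below this rate, every finite family of masks fails at almost every offset. For one-dimensional generators that are piecewise exponential polynomials, such as B-splines, masks that are finite sums of exponentials need at least the factor three. No noise bound is claimed.

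***Index Terms***— Phase retrieval, critical sampling rate, modulation-invariant spaces, partial coherence

## 1. INTRODUCTION

An optical detector behind a lens records the intensity of a Fourier transform on a regular grid. To make up for the lost phase, one places masks in front of the lens. The cost of such a system is its sampling rate, the number of masks times the density of the grid. We are interested in the smallest rate that identifies every signal up to a constant phase.

In $\mathbb C^N$, almost every signal can be recovered from $2N$ intensities [2] and not from fewer [3]. To recover every signal, about $4N$ intensities suffice [2]. Linear algebra shows that $3N-2$ are needed [4], and topology raises this bound to $4N-O(\log N)$ [5].

In infinite dimensions, an oversampling factor just above two suffices for *real* signals in Paley-Wiener spaces [6] and in Gaussian shift-invariant spaces [7]. For complex Paley-Wiener signals, the factor four is attained on a residual set in [8] and for all signals in [9]. The factor three is attained in [10] for generic signals, up to phase and conjugation. Abstract frames that determine all mixed states are constructed in [11], and [12] is a recent study of minimal measurements for pure states. The closest work is that of Pohl, Yapar, Boche and Yang [1]. For modulation-invariant spaces with rate of innovation $\rho$, it reaches the rate $4\rho$ with four masks, provided that the signal has nonzero samples where consecutive blocks overlap. It also asks whether recovery is possible without masks, and at which rate.

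We prove the following, for decaying generators whose modulates form a Riesz basis.

- For continuous generators that are nonzero almost everywhere, and somewhat more generally, one mask suffices on any incommensurate grid of rate above $2\rho$. It recovers every signal and every partially coherent field, at every offset (Theorem 3). For a suitable generator no mask is needed (Corollary 4).
- Below $2\rho$, every system fails at almost every offset (Theorem 5).
- In one dimension, no rate recovers all partially coherent fields if the generator is time-limited or the grid is commensurate (Theorem 6).
- In one dimension, the exponential masks of [1] need at least $3\rho$ to recover every signal if the generator is a piecewise exponential polynomial (Theorem 8).

To our knowledge, Theorem 3 is the first result that goes below the factor four for all complex signals of such a space and all offsets of a regular grid.

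## 2. SIGNAL MODEL AND NOTATIONS

**Notations.** The Fourier transform on $\mathbb R^d$ is $\widehat x(\omega)=\int x(t)e^{-i\omega\cdot t}dt$. We fix a modulation step $\tau>0$ and a grid spacing $\beta>0$, and write
$$T=2\pi/\tau,\qquad b=2\pi/\beta,\qquad \mathbb D=[0,T)^d .$$
All cubes are parallel to the axes, and $\mathbf e_1$ is the first unit vector. The space $W$ consists of the measurable functions with
$$\|v\|_W:=\sum_{j\in\mathbb Z^d}\operatorname*{ess\,sup}_{t\in\mathbb D}|v(t+jT)|<\infty .$$

**The Signal Space.** We always assume that the generator $g$ belongs to $W$, which follows from the decay Condition G of [1]. We also assume that $\sum_j|g(t+jT)|^2$ is essentially bounded away from zero. Then the modulates $g(t)e^{i\tau k\cdot t}$ form a Riesz basis of
$$\mathcal G_\tau=\Big\{x=gA:\ A(t)=\sum_{k\in\mathbb Z^d}a_ke^{i\tau k\cdot t},\ \mathbf a\in\ell^2\Big\},$$
and the rate of innovation is $\rho=\tau^{-d}$. We write $\|A\|$ for the norm in $L^2(\mathbb D)$. Our construction needs one more property.

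**Condition U:** The generator $g$ is continuous, and there are arbitrarily large open cubes in which $g\ne0$ almost everywhere. We call such cubes *good*.

*Example 1:* Gaussians and $e^{-|t|}$ satisfy all of these assumptions. For $d=1$, so does $[\sin(\tau t/2)/t]^r$ with an integer $r\ge2$, for which the functions $\widehat x$ are splines. Time-limited generators violate Condition U.

**Measurements.** A *mask* is a measurable function $p$ with $gp\in W$, for instance any bounded one. With $M$ masks and a known offset $\lambda\in\mathbb R^d$, the data are
$$c^{(m)}_n=\big|\widehat{xp_m}(n\beta+\lambda)\big|^2,\qquad m=1,\dots,M,\quad n\in\mathbb Z^d. \tag{1}$$
The sampling rate is $R=M\beta^{-d}$. The system *fails* at $\lambda$ if two signals have the same data but are not equal up to a unimodular constant. The offset corresponds to the free parameter $\lambda_1$ of [1]. In linear sampling, asking for all offsets at once is what links shift-invariant spaces to Gabor frames [13].

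A *partially coherent field* is a countable family of signals $gA_l$ with $\sum_l\|A_l\|^2<\infty$, whose intensities are added. Its data depend only on the *coherence matrix* $\mathbf Q=\sum_l\mathbf a_l\mathbf a_l^*$, which can be any positive trace class operator on $\ell^2$. For a single signal, knowing $\mathbf Q=\mathbf a\mathbf a^*$ means knowing $x$ up to a constant phase.

Put $f(t)=A(t)e^{-i\lambda\cdot t}$ and
$$X_u(t)=f(t+u)\overline{f(t)},\qquad u\in\mathbb R^d .$$
Each $X_u$ is $T\mathbb Z^d$-periodic with $\|X_u\|_{L^1(\mathbb D)}\le\|A\|^2$, and $u\mapsto X_u$ is continuous into $L^1(\mathbb D)$.

For $v\in W$, let $Y_v$ be the $b\mathbb Z^d$-periodization of $vf$. Its Fourier coefficients are $b^{-d}\,\widehat{vA}(n\beta+\lambda)$. Splitting $v$ over the cubes $\mathbb D+jT$ gives
$$\|Y_v\|_{L^2([0,b)^d)}\le\lceil T/b\rceil^{d/2}\,\|v\|_W\|A\|. \tag{2}$$

## 3. NESTED MODULATIONS

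In this section $g$ satisfies Condition U, $\beta/\tau$ is irrational, and $\beta^{-d}>2\rho$, that is, $b^d>2T^d$. We normalize $\|A\|\le1$. Nothing that we construct depends on $A$ or $\lambda$.

The mask will send equal total energy to the samples with even $n_1$ and to those with odd $n_1$, whatever the signal. Within this balance, a weak and rapid modulation carries one chosen quadratic functional of the signal to a remote frequency, while the term that compensates it stays at low frequencies. A slowly varying weight on the data separates the two. The same small part of the sampling capacity can be used in this way infinitely often. Building one function from ever smaller corrections, each with its own task, is in the spirit of Olevskii's construction in [14].

**The Even-Odd Balance.** Let $\mathbb U=b\mathbb Z^d+\frac b2\mathbf e_1$, and let $\Gamma$ be the lattice $b\mathbb Z^d\cup\mathbb U$. For $v,w\in W$ and $s\in\mathbb R^d$ define
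$$[v,w]_s:=\int_{[0,b)^d}Y_v\big(t+s+\tfrac b2\mathbf e_1\big)\overline{Y_w(t)}\,dt=\sum_{u\in\mathbb U}\int_{\mathbb R^d}v(t+u+s)\overline{w(t)}\,X_{u+s}(t)\,dt .$$
Since $b>T$, the first expression and (2) give
$$|[v,w]_s|\le\|v\|_W\|w\|_W,\qquad [w,v]_s=\overline{[v,w]_{-s}}. \tag{3}$$
For a single mask $p$ and $h=gp$, Parseval's identity gives
$$\operatorname{Re}[h,h]_s=b^{-d}\sum_{n\in\mathbb Z^d}(-1)^{n_1}\cos(\beta n\cdot s)\,c_n. \tag{4}$$

Because $b/T$ is irrational, $T\mathbb Z^d$ is dense in $\mathbb R^d/\Gamma$ and $b\mathbb Z^d$ is dense in $\mathbb R^d/T\mathbb Z^d$. By compactness, finitely many translates of a nonempty open set by the dense subgroup cover the torus. This yields the following fact.

**(D)** For every nonempty open $O\subset\mathbb R^d$, each of the sets $T\mathbb Z^d\cap(O+\Gamma)$ and $\mathbb U\cap(O+T\mathbb Z^d)$ meets every sufficiently large cube.

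The rate enters through the next lemma, a simple relative of the common tiling theorem in [15].

**Lemma 1:** *There are a bounded open set $I$, an open cube $J$ and $\delta>0$ such that $I+T\mathbb Z^d=\mathbb R^d$, the set $I$ lies in a good cube, and all sets $I+\gamma$ and $J+\gamma$, $\gamma\in\Gamma$, have mutual distances at least $\delta$.*

*Proof:* Choose $\vartheta>1$ with $(\vartheta T)^d<b^d/2$. For large $N$, the open fundamental box $(0,b/2)\times(0,b)^{d-1}$ of $\Gamma$ contains disjoint closed cubes $B_0,\dots,B_{N^d}$ of side $\vartheta T/N$. Cut $[0,T]^d$ into closed cubes $C_1,\dots,C_{N^d}$ of side $T/N$. By (D), some $T\mathbb Z^d$-translate of $C_l$ lies in $\operatorname{int}B_l+\gamma_l$ for some $\gamma_l\in\Gamma$. Put $I=\bigcup_{l\ge1}(\operatorname{int}B_l+\gamma_l)$ and $J=\operatorname{int}B_0$. A common translation of $I$ and $J$ moves $I$ into a good cube and preserves the other properties. ∎

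Let $\eta$ be continuous, positive on $I$ and zero elsewhere. Put $\phi=g\eta$ and
$$\Phi_s(t)=\sum_{j\in\mathbb Z^d}\phi(t+jT+s)\overline{\phi(t+jT)} .$$
This function is continuous in $(s,t)$ and periodic in $t$. The set $\Omega=\{\Phi_0>0\}$ is open, and its complement is null by Lemma 1.

An *atom* is a continuous function with compact support in $\Omega\cap(J+\gamma)$ for some $\gamma\in\Gamma$. For atoms $v,w$ put $\widetilde w=w/\Phi_0$ and
$$w^s(t)=\overline{\Phi_s(t)}\,\widetilde w(t+s),\qquad q(v,w)(t)=\sum_{u\in\mathbb U}\phi(t-u)\sum_{j\in\mathbb Z^d}v(t+jT)\,\overline{\widetilde w(t-u+jT)}. \tag{5}$$
The inner sums are correlation functions as in Walnut's representation [16]. Only finitely many terms occur, so $q(v,w)$ is continuous with compact support in $\bar I+\mathbb U$. By uniform continuity,
$$\|w^s-w\|_W\to0\quad\text{as } s\to0. \tag{6}$$

**Lemma 2:** *Let $z_1,\dots,z_r$ be atoms and let*
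$$H=\phi+\sum_lz_l-\sum_{l<l'}q(z_{l'},z_l). \tag{7}$$
*Then, for $|s|<\delta$,*
$$\operatorname{Re}[H,H]_s=\sum_{l<l'}\sum_{\pm}\operatorname{Re}\big[z_{l'},\,z_l-z_l^{\pm s}\big]_{\pm s}. \tag{8}$$
*In particular, $\operatorname{Re}[H,H]_0=0$.*

*Proof:* For $u,u'\in\mathbb U$, the product $\phi(t+s+u-u')\overline{\phi(t)}$ vanishes unless $u=u'$. Hence
$$[q(v,w),\phi]_s=\sum_{u\in\mathbb U}\sum_j\int\phi(t+s)\overline{\phi(t)}\,v(t+u+s+jT)\,\overline{\widetilde w(t+s+jT)}\,X_{u+s}(t)\,dt .$$
Substitute $t-jT$ for $t$ and use the periodicity of $X_{u+s}$. The sum over $j$ then produces $\Phi_s(t)$, so that
$$[q(v,w),\phi]_s=[v,w^s]_s. \tag{9}$$

Write $q$ for the last sum in (7). A bracket $[v,w]_{\pm s}$ is zero if $\operatorname{supp}v$ has distance at least $\delta$ from $\operatorname{supp}w+\mathbb U$. By Lemma 1 this applies to the pairs $(\phi,\phi)$, $(z_l,z_l)$, $(z_l,\phi)$ and $(z_l,q)$. It also applies to $(q,q)$, because $\mathbb U+\mathbb U$ is disjoint from $\mathbb U$. Expanding and using the symmetry in (3), we are left with
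$$\operatorname{Re}[H,H]_s=\sum_\pm\operatorname{Re}\Big(\sum_{l<l'}[z_{l'},z_l]_{\pm s}-[q,\phi]_{\pm s}\Big).$$
Now (9) gives (8). The last claim follows from $z_l^0=z_l$. ∎

**Construction of the Mask.** Let $\mathbb U_g$ be the set of $u\in\mathbb U$ for which $\bar I+u$ lies in a good cube. By (D), $\mathbb U_g+T\mathbb Z^d$ is dense in $\mathbb R^d$.

A *target* is a triple $(B,u,\zeta)$, where $B$ is a closed cube with rational vertices and smaller side than $J$, $u\in\mathbb U_g$, and $\zeta\in\{1,i\}$. List the targets so that each occurs infinitely often.

Stage $k$ adds two atoms $z_{2k-1},z_{2k}$ for the $k$th target $(B,u,\zeta)$. We write $h_k$ for the function (7) with $r=2k$, and start from $h_0=\phi$ and $\epsilon_0=1$. Each stage makes three choices, in the following order.

*(a) The envelope.* Let $F$ be the finite set consisting of $0$ and the points of $T\mathbb Z^d$ in $\bigcup_{l\le2k-2}(\operatorname{supp}z_l-\bar I)$. By (D) and Condition U, there is $y\in T\mathbb Z^d$ such that $B+y\subset J+\gamma$ for some $\gamma\in\Gamma$, and such that $B+y+\{0,u\}-F$ lies in a good cube. The zeros of $g$ in the compact set
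$$L=\big(B+y+\{0,u\}-F\big)\cup(\bar I+u)$$
form a compact null set $Z$. Hence $Z^*=Z-\{0,u\}+T\mathbb Z^d$ is closed and null.

Choose a continuous $\chi_k$ with $0\le\chi_k\le1$ and compact support in $(\operatorname{int}(B+y)\cap\Omega)\setminus Z^*$, which equals $1$ on $B+y$ outside a set of measure at most $1/k$. With $\epsilon_k,\nu_k>0$ still to be chosen, put
$$z_{2k-1}(t)=\epsilon_ke^{i\nu_kt_1}\chi_k(t),\qquad z_{2k}(t)=\zeta\,z_{2k-1}(t-u).$$

*(b) The amplitude.* We claim that $h_k-h_{k-1}$ is supported in the compact set
$$L'=L\cap\big(\operatorname{supp}\chi_k+\{0,u\}+T\mathbb Z^d\big).$$
This is clear for the two new atoms. If $q(v,w)(t)\ne0$, then by (5) there are $u'\in\mathbb U$ and $j$ with
$$t-u'\in I,\qquad t+jT\in\operatorname{supp}v,\qquad t-u'+jT\in\operatorname{supp}w .$$
If $v$ is new and $w$ is old, this gives $jT\in F$. If $(v,w)=(z_{2k},z_{2k-1})$, it gives $u'=u$, because the translates of $J$ are disjoint. In both cases $t\in L'$, which proves the claim.

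By the choice of $\chi_k$, the continuous function $g$ has no zero on $L'$. So $(h_k-h_{k-1})/g$, extended by zero, is continuous. For $\epsilon_k\le1$ it is bounded by $C_k\epsilon_k$, where $C_k$ depends on neither $\epsilon_k$ nor $\nu_k$. We fix $\epsilon_k\le\epsilon_{k-1}$ so small that, for every $\nu_k$,
$$\|(h_k-h_{k-1})/g\|_\infty\le2^{-k}\epsilon_{k-1}^2. \tag{10}$$

*(c) The frequency.* Put $s_k=(\pi/\nu_k)\mathbf e_1$, and consider (8) for $H=h_k$ and $s=s_k$ as $\nu_k\to\infty$. The norms $\|z_{l'}\|_W$ do not depend on $\nu_k$. By (3) and (6), all terms with $l\le2k-2$ therefore tend to zero, uniformly in $A$ and $\lambda$.

Only the pair $(l,l')=(2k-1,2k)$ remains, and only the lag $u$ contributes to it. For $s=\pm s_k$ we have $e^{i\nu_k s\cdot\mathbf e_1}=-1$. Thus $z_{2k-1}^s(t)=-\epsilon_ke^{i\nu_kt_1}\chi_k^s(t)$ and
$$\big[z_{2k},z_{2k-1}-z_{2k-1}^s\big]_s=-\zeta\epsilon_k^2\int\chi_k(t+s)\big(\chi_k(t)+\overline{\chi_k^s(t)}\big)X_{u+s}(t)\,dt .$$
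The factor in front of $X_{u+s}$ in the integrand tends to $2\chi_k^2$ in $W$. So we can fix $\nu_k$ such that $|s_k|<\min\{\delta,\epsilon_k/k\}$ and, for all $\lambda$ and all $\|A\|\le1$,
$$\Big|\operatorname{Re}[h_k,h_k]_{s_k}+2\epsilon_k^2\sum_\pm\operatorname{Re}\Big(\zeta\int\chi_k^2X_{u\pm s_k}\,dt\Big)\Big|\le\frac{\epsilon_k^2}{k}. \tag{11}$$

This completes stage $k$. The mask is
$$p=\eta+\sum_{k\ge1}(h_k-h_{k-1})/g. \tag{12}$$
By (10), it is bounded and continuous, and $h=gp$ satisfies
$$\|h-h_k\|_W\le2^{-k}\epsilon_k^2\,\|g\|_W. \tag{13}$$

## 4. SIGNAL RECONSTRUCTION

The data are first turned into averages of $X_u$ for the lags $u\in\mathbb U_g$. These are extended to all lags, and the coherence matrix is then read off.

**Theorem 3:** *Let $g$ satisfy Condition U, let $\beta/\tau$ be irrational, and let $\beta^{-d}>2\rho$. Then there is one bounded continuous mask such that, at every offset $\lambda\in\mathbb R^d$, the data (1) determine every $x\in\mathcal G_\tau$ up to a constant phase. They also determine the coherence matrix of every partially coherent field. Both statements remain true if finitely many samples are lost or altered.*

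*Proof:* We use the mask (12). Consider first a single signal, with $\|A\|\le1$ by scaling.

**1. Averages.** By (3) and (13), $[h,h]_s-[h_k,h_k]_s=O(2^{-k}\epsilon_k^2)$ uniformly in $s$. Lemma 2 therefore gives $\operatorname{Re}[h,h]_0=0$, and (11) holds for $h$ with an error $o(\epsilon_k^2)$.

Fix a target $(B,u,\zeta)$ and let $k\to\infty$ through its stages. Then $\int\chi_k^2X_{u\pm s_k}\to\int_BX_u$. Indeed, periodicity lets us translate $\chi_k$ back to $B$, where it converges boundedly and in measure to $1$, while $X_{u\pm s_k}\to X_u$ in $L^1(B)$. With (4) we obtain
$$\operatorname{Re}\Big(\zeta\int_BX_u\,dt\Big)=\lim_k\frac1{4b^d\epsilon_k^2}\sum_{n\in\mathbb Z^d}(-1)^{n_1}\big(1-\cos(\beta n\cdot s_k)\big)\,c_n. \tag{14}$$
The weight of each fixed sample is $O(|s_k|^2/\epsilon_k^2)=O(k^{-2})$. Hence finitely many samples have no influence on the limit.

**2. Extension to All Lags.** As $B$ and $\zeta$ vary, (14) determines $X_u$ for every $u\in\mathbb U_g$. Since $X_{u+jT}=e^{-i\lambda\cdot jT}X_u$, we know $X_u$ for a dense set of lags, and by continuity for all lags.

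**3. The Coherence Matrix.** We now know $e^{i\lambda\cdot u}X_u(t)=A(t+u)\overline{A(t)}$. The Fourier coefficients of this function of $(t+u,t)$ are the entries of $\mathbf Q=\mathbf a\mathbf a^*$.

For a partially coherent field, normalize $\sum_l\|A_l\|^2\le1$ and sum $X_u$ and the brackets over $l$. The identities above are additive, the error bounds scale with $\|A_l\|^2$, and $u\mapsto X_u$ remains continuous. So the same three steps give $\mathbf Q$. ∎

The mask can be absorbed into the generator. For a suitable generator, this answers the question about unmasked samples raised in [1, Sec. 3].

**Corollary 4:** *Let $\beta/\tau$ be irrational and $\beta^{-d}>2\rho$. There is a continuous generator with Gaussian decay, whose modulates form a Riesz basis, such that for every $\lambda$ each $x\in\mathcal G_\tau$ is determined up to a constant phase by $\{|\widehat x(n\beta+\lambda)|\}_{n\in\mathbb Z^d}$.*

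*Proof:* Apply Theorem 3 to a Gaussian $g$ and take $h=gp$ as the new generator. On $I$ we have $h=\phi\ne0$. Hence $\sum_j|h(t+jT)|^2\ge\Phi_0(t)$, which is continuous, periodic and positive everywhere. ∎

*Example 2:* For a Gaussian generator in the plane and $\beta=\tau/\sqrt{2.01}$, one masked diffraction pattern of rate $2.01\rho$ determines every signal, wherever the detector grid is placed.

## 5. LOWER BOUNDS

Condition U is not assumed in this section unless stated.

**Arbitrary Masks.** The next proof combines the complement argument of [2] with the trace argument behind the density theorem for Gabor systems [17].

**Theorem 5:** *Every system (1) with $R<2\rho$ fails at almost every offset. If $\beta/\tau$ is rational, it fails at every offset.*

*Proof:* Let $\Lambda=\beta(2\mathbb Z\times\mathbb Z^{d-1})$. Let $P_\lambda$ map $\mathbf a\in\ell^2$ to the complex samples $\widehat{xp_m}(\lambda+\omega)$, where $1\le m\le M$ and $\omega\in\Lambda$. These operators are uniformly bounded by (2), and their entries are $\widehat{gp_m}(\lambda+\omega-k\tau)$.

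Let $V_\lambda$ be the partial isometry in the polar decomposition of $P_\lambda$. It is the strong limit of $P_\lambda(P_\lambda^*P_\lambda+\varepsilon)^{-1/2}$ as $\varepsilon\downarrow0$, so its entries are Borel functions of $\lambda$. A shift of $\lambda$ by an element of $G=\Lambda+\tau\mathbb Z^d$ only shifts the row and column indices. Hence
$$|V_\lambda((m,\omega),k)|^2=F_m(\lambda+\omega-k\tau)$$
with Borel functions $F_m\ge0$. The rows of $V_\lambda$ have norm at most one, and $P_\lambda$ is injective exactly when all columns have norm one. Thus the set $\mathcal I$ of offsets with injective $P_\lambda$ is Borel and $G$-invariant, and
$$\sum_kF_m(\lambda-k\tau)\le1\quad(\lambda\in\mathbb R^d),\qquad\sum_m\sum_{\omega\in\Lambda}F_m(\lambda+\omega)=1\quad(\lambda\in\mathcal I).$$

If $\beta/\tau$ is irrational, then $G$ is dense, so $\mathcal I$ or its complement is null. In the second case, integration over fundamental domains gives
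$$2\beta^d=\sum_m\int F_m\le M\tau^d,$$
which contradicts $R<2\rho$. If $\beta/\tau$ is rational, then $G$ is a lattice. For $\lambda\in\mathcal I$, summation over $\lambda+G$ gives $[G:\Lambda]\le M[G:\tau\mathbb Z^d]$, which is the same inequality. So $\mathcal I$ is empty in that case.

Now suppose that neither $\lambda$ nor $\lambda+\beta\mathbf e_1$ lies in $\mathcal I$. Then there are nonzero signals $x_1$ and $x_2$ whose samples vanish for even $n_1$ and for odd $n_1$, respectively. If they are linearly independent, then $x_1\pm x_2$ are independent and have the same data. Otherwise $x_1$ has the same data as the zero signal. ∎

**Partially Coherent Fields.** The full conclusion of Theorem 3 requires both an irrational ratio and a generator with unbounded support.

**Theorem 6:** *Let $d=1$, and suppose that $g$ has compact support or that $\beta/\tau$ is rational. Then for every system (1) and every offset, two different coherence matrices have the same data.*

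*Proof:* We have
$$\widehat{xp_m}(\omega)=\int_0^TA(t)e^{-i\omega t}\sum_j(gp_m)(t+jT)e^{-i\omega jT}\,dt .$$
Under either hypothesis, the inner sums for all $m$ and all $\omega\in\lambda+\beta\mathbb Z$ lie in the span of finitely many bounded functions $f_1,\dots,f_r$ on $(0,T)$. Extend these by zero and put
$$\kappa_{(l,l'),j}(s)=\int f_l(t+s)\overline{f_{l'}(t)}\,e^{ij\tau t}dt,\qquad j=0,\dots,r^2 .$$
As correlations of $L^2$ functions, the entries of this $r^2\times(r^2+1)$ matrix belong to the algebra $\mathcal FL^1$.

Choose $s_0\in(0,T)$ where the rank of $\kappa(s)$ is maximal. Take a nonsingular submatrix of that size at $s_0$, and one further column. Cramer's rule gives a vector of signed minors that is nonzero at $s_0$ and lies in the kernel of $\kappa(s)$ for all $s\in(0,T)$. If the rank is zero, take a constant unit vector instead. Multiplying by a smooth bump, we get $\xi_j\in\mathcal FL^1$ supported in $(0,T)$ with $\kappa\xi=0$ and $\xi(s_0)\ne0$.

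Let $S$ be the operator on $L^2(0,T)$ with kernel
$$S(t',t)=\sum_j\xi_j(t'-t)e^{ij\tau t}.$$
Writing each $\xi_j$ as a Fourier integral exhibits $S$ as an absolutely convergent integral of rank one operators, so $S$ is of trace class. The data extend linearly to such operators. The data of $S$ are linear combinations of
$$\iint S(t',t)f_l(t')\overline{f_{l'}(t)}e^{-i\omega(t'-t)}dt\,dt'=\int e^{-i\omega s}(\kappa\xi)_{(l,l')}(s)\,ds=0 .$$
The kernel is nonzero and vanishes for $t'\le t$. Hence $S+S^*$ is a nonzero self-adjoint operator with zero data. Its positive and negative parts, written in the Fourier basis, are the required coherence matrices. ∎

**Corollary 7:** *Let $d=1$, let $g$ satisfy Condition U, and fix $M$ and $\beta$. Masks that determine every coherence matrix at every offset exist if and only if $\beta/\tau$ is irrational and $M/\beta>2\rho$.*

*Proof:* For sufficiency, take the mask $p$ of Theorem 3 for the spacing $\beta/M$ and put $p_m(t)=p(t)e^{-im\beta t/M}$. Necessity follows from Theorems 5 and 6, since $M/\beta=2\rho$ makes $\beta/\tau$ rational. ∎

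**Exponential Masks.** Let $d=1$. The structured modulations of [1] have the form
$$p_m(t)=\sum_{k=1}^K\overline{\alpha_{m,k}}\,e^{i\lambda_kt},\qquad\alpha_{m,k},\lambda_k\in\mathbb C. \tag{15}$$
A function is a *piecewise exponential polynomial* if its domain splits into finitely many intervals, on each of which it is a finite linear combination of terms $t^je^{i\mu t}$ with $\mu\in\mathbb C$. The indicator function and the B-spline used in [1] are of this type, and so is $e^{-|t|}$.

The next proof follows the two steps of Finkelstein's bound $3N-2$ [4]. Each step is now an infinite linear system, which is solved exactly by Lemma 9 in the Appendix.

**Theorem 8:** *Let $d=1$ and let $g$ be a piecewise exponential polynomial. Every system with masks (15) and $R<3\rho$ fails at every offset, whatever $K$, $M$ and $\beta$ are.*

*Proof:* The functions $h_m(t)=g(t)p_m(t)e^{-i\lambda t}$ are piecewise exponential polynomials in $W$, and the data are $|\widehat{h_mA}(n\beta)|^2$.

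We first reduce to compact support. On the unbounded pieces $h_m$ tends to zero, so its exponents $\mu$ there are not real. Let $\Pi$ be a polynomial whose roots are these numbers $e^{i\mu T}$, with sufficiently high multiplicities. Applying $\Pi$ of the shift $h\mapsto h(\cdot+T)$ makes every $h_m$ compactly supported. It multiplies $\widehat{h_mA}(\omega)$ by $\Pi(e^{i\omega T})$, which has no real zero. So we may assume that the $h_m$ have compact support.

Splitting the grid into residue classes multiplies $M$ and $\beta$ by the same integer. Hence we may also assume that $M+1<3\beta/\tau$. Then $M_1=\min\{M,\lceil\beta/\tau\rceil-1\}$ satisfies
$$2M_1<2\beta/\tau,\qquad M-M_1<2\beta/\tau .$$

Apply Lemma 9 to $h_1,\dots,h_{M_1}$, each taken twice, with $P=1$ and $P=i$. This gives a periodic piecewise exponential polynomial $A_1\ne0$ whose samples vanish in the first $M_1$ branches.

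For $m>M_1$, formula (17) below gives a nonzero real polynomial $D_m$ such that $P_m=D_m\widehat{h_mA_1}$ has the form required in Lemma 9. Apply the lemma to these $M-M_1$ pairs $(h_m,P_m)$. Every $A_2$ in the resulting infinite-dimensional space satisfies
$$\operatorname{Re}\Big(\overline{\widehat{h_mA_1}(n\beta)}\;\widehat{h_mA_2}(n\beta)\Big)=0$$
for all $m$ and $n$, except possibly where $D_m(n\beta)=0$. The exceptions are finitely many real linear conditions. We impose them and choose $A_2\notin\mathbb CA_1$. Then $g(A_1+A_2)$ and $g(A_1-A_2)$ are linearly independent and have the same data. ∎

## 6. DISCUSSION

Under Condition U, Theorems 3 and 5 show that $2\rho$ is the exact infimum of the rates at which one set of masks recovers every signal at every offset. The choice of masks matters: for $g(t)=e^{-|t|}$ on the line, the masks (15) need at least $3\rho$, whereas the mask (12) comes arbitrarily close to $2\rho$.

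There is no conflict with the finite-dimensional bound of [5], because (14) uses infinitely many samples even when only finitely many coefficients are nonzero. Formula (14) also divides by rapidly decreasing numbers $\epsilon_k^2$. Theorem 3 is therefore a uniqueness result, and we claim neither robustness to noise nor smoothness of the mask beyond continuity.

For irrational $\beta/\tau$, Theorem 5 says nothing about a null set of offsets. For coherent signals, we have not determined the critical rate on commensurate grids or for time-limited generators, nor what happens at $R=2\rho$. We do not know whether the constant three in Theorem 8 is sharp.

## 7. APPENDIX A – A DIMENSION COUNT

**Lemma 9:** *Let $h_1,\dots,h_r$ be compactly supported piecewise exponential polynomials on $\mathbb R$. Let each $P_m(\omega)$ be a finite sum of polynomials times $e^{-i\theta\omega}$ with real $\theta$. If $r<2\beta/\tau$, then the $T$-periodic functions $A$ that are piecewise exponential polynomials on $[0,T)$ and satisfy*
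$$\operatorname{Re}\Big(\overline{P_m(n\beta)}\;\widehat{h_mA}(n\beta)\Big)=0,\qquad 1\le m\le r,\quad n\in\mathbb Z, \tag{16}$$
*form an infinite-dimensional real vector space.*

*Proof:* For a finite set $E\subset\mathbb C$ closed under conjugation, let $\mathcal E(E,k)$ be the span of $t^je^{i\mu t}$ with $0\le j<k$ and $\mu\in E$. This space is translation invariant and has dimension $k|E|$. Suppose that $y$ has compact support, breakpoints in a finite set $\Theta$, and pieces in $\mathcal E(E,k)$. Integrating piece by piece gives
$$D(\omega)\,\widehat y(\omega)=\sum_{\theta\in\Theta}e^{-i\theta\omega}\pi_\theta(\omega),\qquad D(\omega)=\prod_{\mu\in E}(\omega-\mu)^k, \tag{17}$$
with polynomials $\pi_\theta$ of degree less than $k|E|$. The polynomial $D$ has real coefficients.

A finitely generated abelian group is the product of a finite group and some $\mathbb Z^\ell$. Call the product of the finite factor with $\{-k,\dots,k\}^\ell$ its $k$th *box*. The boxes are symmetric and exhaust the group. The sum of the $k$th and the $c$th box is the $(k+c)$th box. For fixed $c$, the ratio of the sizes of the $(k+c)$th and the $k$th box tends to one. We use two families of boxes.

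- Consider the subgroup of $\mathbb R$ generated by the real and imaginary parts of the exponents of the $h_m$. Let $E_k$ be the set of complex numbers whose real and imaginary parts lie in its $k$th box.
- Consider the subgroup of $\mathbb R/T\mathbb Z$ generated by $b$, the breakpoints of the $h_m$ and the frequencies of the $P_m$. Let $\Theta_k\subset\mathbb R$ be the preimage of its $k$th box, and let $N_k=|\Theta_k\cap[0,T)|$.

For every fixed $c$,
$$|\Theta_{k+c}\cap[0,b)|\le\big(b/T+o(1)\big)N_k\qquad(k\to\infty). \tag{18}$$
Indeed, fix an integer $l\ge1$. The translates of $\Theta_{k+c}\cap[0,b)$ by $0,b,\dots,(l-1)b$ are disjoint subsets of $\Theta_{k+c'}\cap[0,lb)$, with $c'$ independent of $k$. This set has at most $\lceil lb/T\rceil N_{k+c'}$ points. Dividing by $lN_k$ and letting first $k$ and then $l$ tend to infinity gives (18).

Now let $A$ range over the $T$-periodic functions with breakpoints in $\Theta_k$ and pieces in $\mathcal E(E_k,k)$. This space has real dimension $2N_kk|E_k|$. For some $c$ independent of $k$, each $h_mA$ has pieces in $\mathcal E(E_{k+c},k+c)$, and its breakpoints lie in $\Theta_{k+c}$ and in a fixed bounded interval. Let $D$ be the corresponding polynomial in (17). Then the real sequence
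$$n\mapsto D(n\beta)\operatorname{Re}\Big(\overline{P_m(n\beta)}\,\widehat{h_mA}(n\beta)\Big) \tag{19}$$
is a linear combination of sequences $n^je^{-i\theta n\beta}$ with $j<(1+o(1))k|E_k|$. After enlarging $c$, the frequencies $\theta$ again lie in $\Theta_{k+c}$ and in a fixed bounded interval. Only $\theta$ modulo $b$ matters, so after one more enlargement of $c$ we may take $\theta\in\Theta_{k+c}\cap[0,b)$.

By (18) and $b/T=\tau/\beta$, the sequences (19) lie in a complex space of dimension at most $(\tau/\beta+o(1))N_kk|E_k|$. The real sequences in that space form a real space of at most the same dimension. This bounds the number of real linear conditions needed to make (19) vanish for one $m$.

The zeros of $D$ on the grid add at most $r|E_{k+c}|=o(N_kk|E_k|)$ further conditions. The solutions of (16) therefore have real dimension at least
$$\big(2-r\tau/\beta-o(1)\big)N_kk|E_k|,$$
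which tends to infinity with $k$. ∎
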